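# Nearly Sample-Optimal Sparse Fourier Transform on Every Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sparse FFT algorithm finds the $k$ dominant Fourier components of a signal of length $N$ while reading little of it. Kapralov, Velingker and Zandieh showed that on $\mathbb Z_n^d$, with $n$ a power of two, exactly sparse signals can be recovered in time $\mathrm{poly}(k,\log N)$ whatever the dimension. Recent work on these groups adds noise tolerance and a nearly linear number of samples.

We show that this sample bound needs no assumption on the group. For every finite group of order $N$ we give a randomized nonadaptive algorithm that reads $\widetilde O(k)$ samples of an arbitrary signal $x$ and runs in time $\mathrm{poly}(k,\log N,\log(1/\delta))$. It meets the $\ell_\infty/\ell_2$ and $\ell_2/\ell_2$ guarantees up to an additive error $\delta\|x\|_2$. A rank-one component in a representation of dimension $d_\rho$ counts $d_\rho$ towards $k$. For the $\ell_\infty/\ell_2$ guarantee and small $\delta$, the sample bound is optimal up to logarithmic factors on every group.

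Time is measured in exact arithmetic with singular value decompositions. For a general group we assume precomputed representation tables that do not depend on the signal. No tables are needed for products of cyclic groups, where the time is $\widetilde O(k^2)$, for solvable groups with efficient normal forms, or for permutation groups, where the time is also polynomial in the degree.

## 1 Introduction

Every finite group $G$ has a Fourier transform. It sends a signal $x:G\to\mathbb C$ to one $d_\rho\times d_\rho$ matrix $\widehat x(\rho)$ for each irreducible representation $\rho$. The Cooley–Tukey recursion extends to this setting along chains of subgroups [Cla89, DR90], and Umans [Uma19] computes the transform of any group of order $N$ with $N^{\omega/2+o(1)}$ operations. Sublinear time algorithms that read about as many samples as the sparsity have, to our knowledge, been confined to abelian groups.

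The matrix $\widehat x(\rho)$ is defined only up to a change of basis, so its singular values play the role of coefficient magnitudes. List the singular values of all these matrices, repeating those of $\widehat x(\rho)$ exactly $d_\rho$ times, as $\sigma_1(x)\ge\dots\ge\sigma_N(x)$. Parseval's identity reads $\|x\|_2^2=\sum_i\sigma_i(x)^2$. Put
$$\|\widehat x\|_0=\sum_\rho d_\rho\operatorname{rank}\widehat x(\rho),\qquad \|\widehat x\|_\infty=\sigma_1(x),\qquad \mathrm{Err}_k(x)^2=\sum_{i>k}\sigma_i(x)^2 .$$
For abelian groups these are the usual sparsity, largest magnitude and tail. In general $\|\widehat x\|_0$ is the quantity that appears in Meshulam's uncertainty principle [Mes92]. We study the following problem.
$$\begin{aligned}&\textbf{Input:}&&\text{query access to }x:G\to\mathbb C,\text{ an integer }k\ge1,\text{ a precision }\delta\\ &\textbf{Output:}&&\widehat z\text{ with }\|\widehat z\|_0=O(k)\text{ and }\|\widehat x-\widehat z\|_\infty\le O\big(\mathrm{Err}_k(x)/\sqrt k\big)+\delta\|x\|_2\end{aligned}\tag{1}$$

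**Theorem 1** (Main result, informal version of Theorem 2). *For every finite group $G$, given signal-independent representation tables, a randomized algorithm solves (1) with $\widetilde O(k)$ nonadaptive samples and $\mathrm{poly}(k,\log N,\log(1/\delta))$ exact operations.*

Throughout, $\widetilde O$ hides factors polynomial in $\log(Nk/\delta)$. No constant depends on the group.

### 1.1 Significance of the results and related work

**Sparse FFT on abelian groups.** Hashing gives running time $\widetilde O(k)$ on the line [HIKP12], but its extensions to $\mathbb Z_n^d$ lose a factor exponential in $d$. Kapralov, Velingker and Zandieh [KVZ19] avoided this loss by pruning the FFT computation tree. For $n$ a power of two, they recover exactly sparse signals with $\widetilde O(k^3)$ samples and time. Bringmann et al. [BKM+23] lowered this to $\widetilde O(k^2)\cdot2^{O(\sqrt{\log k\log\log N})}$. They also handled noise in time $\widetilde O(k^3)$ when each large coefficient dominates the entire tail.

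**Sample complexity.** Nakos, Song and Wang [NSW19] obtain the $\ell_\infty/\ell_2$ guarantee in any dimension from $\widetilde O(k)$ samples, in time $\widetilde O(N)$. The work closest to ours is that of Cheraghchi and Lyu [CL26]. For $\mathbb Z_n^d$ with $n$ a power of a fixed integer, they use $O(k\log k\log N)$ nonadaptive samples and time $\widetilde O(k^{7/2})$. They ask for an extension to groups with large prime factors.

Theorem 1 covers all finite groups, at the price of more logarithmic factors in the sample bound and the additive term in (1). On every product of cyclic groups our running time is $\widetilde O(k^2)$.

**Nonabelian groups.** Boneh [Bon95] extended the search of Goldreich and Levin [GL89] and Kushilevitz and Mansour [KM93] to groups with suitable subgroup towers. That approach takes polynomially many queries and measures error against the whole signal. If the relevant representations are known in advance, the remaining task is a form of low-rank matrix recovery [Gro11]. The difficulty is to find them with $\widetilde O(k)$ samples. They cannot be enumerated: the group $S_3^d$, for example, has exponentially many representations of dimension two.

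**What is not achieved.** We do not obtain nearly linear running time, even on $\mathbb Z_4^d$. The algorithm is randomized, and it recovers exactly sparse signals only to precision $\delta$. We do not analyze bit complexity. For general groups, the proof uses one theorem that depends on the classification of finite simple groups. The three families in Theorem 3 do not need it.

## 2 Overview of the results and techniques

**Model of computation.** Arithmetic on complex numbers, comparisons, roots, exponentials and drawing a uniform index take unit time. A singular value decomposition or Hermitian eigendecomposition of a $d\times d$ matrix takes time $O(d^3)$.

As is usual for Fourier transforms on arbitrary groups [Uma19], we first treat the representation theory as given. Our *tables* hold the multiplication of $G$ and the search graph of Section 4.2, with its sets and matrices. They have size $\mathrm{poly}(N)$ and depend only on $G$ and $k$. Let $\Delta$ be the largest dimension of an irreducible representation of $G$.

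**Theorem 2** (Sparse FFT on every finite group). *Let $G$ have order $N\ge2$, let $k\ge1$ and $0<\delta\le1/2$, and put $\ell=\log_2(2k\log_2(N/\delta))$. Given the tables and query access to any $x:G\to\mathbb C$, Algorithm 2 outputs $\widehat z$ with $\|\widehat z\|_0\le2k$ such that, with probability at least $9/10$,*
$$\|\widehat x-\widehat z\|_\infty\le 40\,\frac{\mathrm{Err}_k(x)}{\sqrt k}+\delta\|x\|_2 .\tag{2}$$
*It takes $O(k\log N\,\log(k/\delta)\,\ell^4)$ nonadaptive samples and runs in time $\widetilde O(k^2\min\{k,\Delta\}^6)$.*

The algorithm needs no estimate of $\|x\|_2$ or of the tail.

**Corollary 1** ($\ell_2/\ell_2$ guarantee). *In the same model, for $0<\epsilon\le1$, one can use $\widetilde O(k/\epsilon^2)$ nonadaptive samples and $\mathrm{poly}(k/\epsilon,\log N,\log(1/\delta))$ time to find $\widehat z$ with $\|\widehat z\|_0\le k$ such that, with probability at least $9/10$,*
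$$\|x-z\|_2\le(1+\epsilon)\min_{\|\widehat y\|_0\le k}\|x-y\|_2+\delta\|x\|_2 .$$
*Here $\widetilde O$ also hides powers of $\log(1/\epsilon)$.*

**Theorem 3** (Algorithms without tables). *The guarantee and sample bound of Theorem 2 hold without tables in the following cases.*

1. *$G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$, for arbitrary $n_i\ge2$. The time is $\widetilde O(k^2)$.*
2. *$G$ is solvable and is given with a composition series $G_i=\langle s_1,\dots,s_i\rangle$ and its indices. Elements are written in the normal form $s_r^{t_r}\cdots s_1^{t_1}$ and can be multiplied in time $\mathrm{poly}(\log N)$. The time is $\mathrm{poly}(k,\log N,\log(1/\delta))$.*
3. *$G\le S_n$ is given by $\mathrm{poly}(n)$ generators. The time is $\mathrm{poly}(k,n,\log(1/\delta))$, and $\ell$ is replaced by $\ell+\log n$.*

**Theorem 4** (Lower bound). *Let $G$ be any group of order $N$, let $2000\le k\le N$ and let $\delta\le k^{-1/2}$. Every algorithm that achieves (2) with probability $9/10$ on all signals takes $\Omega(k)$ samples, even if it is adaptive.*

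### 2.1 Pruning the generalized FFT graph

Fix a chain of subgroups of $G$. The FFT graph has a node for each irreducible representation $\tau$ of each subgroup $H$ in the chain, and its edges record restriction. The aliasing filter of this node has output
$$Y_\tau(a)=\mathbb E_{h\in H}\,x(ah)\tau(h)^*\qquad(a\in G).$$
As in [KVZ19], we explore only a small part of the graph. Three obstacles arise.

**The graph is not a tree.** For abelian groups, each ancestor $\tau$ of a frequency $f$ satisfies $\mathbb E_a|Y_\tau(a)|\ge|\widehat x(f)|$. The test in [CL26] rests on this inequality. It fails in general, because one representation can be spread over many ancestors.

For example, take the group of maps $t\mapsto\alpha t+\beta$ of $\mathbb F_p$ with $\alpha\ne0$. Let $H$ be the translations and let $x=e^{2\pi i\beta/p}$. This signal has sparsity $k=p-1$ and $\|\widehat x\|_\infty=k^{-1/2}$. Each nontrivial character of $H$ appears on a single coset, so $\mathbb E_a|Y_\tau(a)|$ is only $1/k$.

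We instead divide $\|Y_\tau(a)\|^2$ by the energy of $x$ on the coset $aH$, and call the average of this ratio the *score* of $\tau$. Scores obey a Kraft-type inequality, so few of them are large. Our main lemma says that every large coefficient is joined to the root by *some* path on which all scores are $\Omega(1/(k\log k))$.

**Scores must be tested with few samples.** We take many small blocks of samples and a few large ones, each within one coset. This allocation is taken from [CL26]. Our test is different and uses no threshold. A block of $w$ samples ranks the candidates by empirical operator norm and keeps the best ones, up to total dimension $w$. The list of survivors is then no larger than the sample set, and a node of large score is very likely to be kept by some block.

**A node may have too many children.** Some groups have no chain with small indices. We show that two kinds of large step suffice. In one, a node has at most one relevant child. In the other, the quotient is cyclic and can be searched by halving frequency intervals, in the manner of [AGS03].

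Once large coefficients can be located, we repeatedly halve the $\ell_\infty$ norm of the residual, as in [IK14, NSW19].

**Organization.** Section 3 collects the tools we use. Section 4 builds the search graph and proves the main lemma. Section 5 locates large coefficients. Section 6 proves Theorem 2 and Corollary 1, and Section 7 proves Theorem 4. Theorem 3 is proved in Appendix A.

## 3 Preliminaries and notation

Write $e(t)=e^{2\pi it}$. Averages over finite sets are uniform, and $\|x\|_2^2=\mathbb E_g|x(g)|^2$. For matrices, $\|\cdot\|$ is the operator norm. Representations are unitary, and $\mathrm{Irr}(H)$ contains one irreducible representation of $H$ from each equivalence class. The Fourier transform and its inverse are
$$\widehat x(\rho)=\mathbb E_g\,x(g)\rho(g)^*,\qquad x(g)=\sum_{\rho\in\mathrm{Irr}(G)}d_\rho\operatorname{tr}\big(\widehat x(\rho)\rho(g)\big).$$

The numbers $\sigma_i(x)$ are the singular values of the matrix $\bigoplus_\rho\widehat x(\rho)\otimes I_{d_\rho}$. This matrix depends linearly on $x$ and has Frobenius norm $\|x\|_2$. Set $\sigma_i=0$ for $i>N$. Weyl's inequalities give
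$$|\sigma_i(x)-\sigma_i(y)|\le\|\widehat x-\widehat y\|_\infty,\qquad \sigma_{i+\|\widehat z\|_0}(x-z)\le\sigma_i(x).\tag{3}$$

**Lemma 1** (Sampling matrices). *If $Z_1,\dots,Z_w$ are independent copies of a random $n\times n$ matrix $Z$, then*
$$\mathbb E\Big\|\frac1w\sum_iZ_i-\mathbb EZ\Big\|\le\sqrt{\frac{8\ln(2n)\,\mathbb E\|Z\|^2}{w}} .$$

*Proof.* By symmetrization, the left side is at most $\frac2w\mathbb E\|\sum_i\varepsilon_iZ_i\|$, where the $\varepsilon_i$ are independent random signs. For fixed $Z_i$, [Tro15, Theorem 4.1.1] gives $\mathbb E_\varepsilon\|\sum_i\varepsilon_iZ_i\|\le(2\ln(2n)\sum_i\|Z_i\|^2)^{1/2}$. Now apply Jensen's inequality. ∎

The next statement is a special case of a theorem of Nikolov and Pyber. It is our only use of the classification of finite simple groups.

**Theorem 5** ([NP11]). *There is an absolute constant $c_0\ge2$ with the following property. If a finite nonabelian simple group has a nontrivial complex representation of dimension $m$, then it has a proper subgroup of index at most $c_0m^2$.*

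## 4 Aliasing filters on a finite group

Fix an integer $D\ge1$, and call a representation *small* if its dimension is at most $D$.

### 4.1 Subgroup chains

**Definition 1** (Admissible chain). Let $b\ge2$. A chain $\{1\}=G_0<G_1<\dots<G_r=G$ is *$(b,D)$-admissible* if each of its steps $H<K$ is assigned one of the following types.

- *Narrow:* $[K:H]\le b$.
- *Rigid:* the small members of $\mathrm{Irr}(K)$ restrict to irreducible, pairwise inequivalent representations of $H$.
- *Cyclic:* $H$ is normal in $K$, the quotient is cyclic, and every small member of $\mathrm{Irr}(K)$ is irreducible on $H$.

**Lemma 2.** *Every finite group has a $(c_0D^4,D)$-admissible chain.*

*Proof.* Put $b=c_0D^4$. We refine a composition series. Let $H\triangleleft K$ be one of its steps, with simple quotient $Q$.

Suppose that $Q$ has a proper subgroup of index at most $b$. Since $Q$ is simple, it acts faithfully on the cosets of that subgroup. Fixing these cosets one after another gives a chain from $Q$ to $\{1\}$ with all indices at most $b$. Its preimage in $K$, with repetitions removed, consists of narrow steps.

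Now suppose that there is no such subgroup. If $Q$ has prime order $p$, then $p>b\ge D$. By Clifford's theorem [Isa76, Corollary 6.19], a member of $\mathrm{Irr}(K)$ either stays irreducible on $H$ or splits into $p$ constituents. A small one cannot split, so the step is cyclic.

If $Q$ is nonabelian, Theorem 5 shows that all its representations of dimension at most $D^2$ are trivial. Let $\psi,\psi'\in\mathrm{Irr}(K)$ be small. The group $K$ acts on $\mathrm{Hom}_H(\psi,\psi')$ by $M\mapsto\psi'(g)M\psi(g)^{-1}$. This action factors through $Q$ and has dimension at most $D^2$, so it is trivial. Hence $\mathrm{Hom}_H(\psi,\psi')=\mathrm{Hom}_K(\psi,\psi')$, and the step is rigid by Schur's lemma. ∎

### 4.2 The search graph

Fix a $(b,D)$-admissible chain. The search graph has levels $0,\dots,L$. Level $j$ consists of a set $A_j\subseteq G$ and a set of nodes $V_j$. Each node $v\in V_j$ has a dimension $d_v\le D$ and a map $U_v$ from $A_j$ to the $d_v\times d_v$ unitary matrices. The *dimension* of a set of nodes is the sum of their dimensions.

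**Subgroup levels.** Each $G_i$ gives a level with $A_j=G_i$. Its nodes are the small $\tau\in\mathrm{Irr}(G_i)$, with $U_\tau=\tau$. Thus level $0$ is a single root, and level $L$ consists of the small members of $\mathrm{Irr}(G)$. Across a narrow or rigid step $H<K$, the children of $\tau$ are the small $\psi\in\mathrm{Irr}(K)$ whose restriction contains $\tau$.

**Interval levels.** Let $H<K$ be a cyclic step of index $q$, and let $sH$ generate $K/H$. For each small $\tau\in\mathrm{Irr}(H)$ that extends to $K$, fix an extension $\widetilde\tau$. The other $\tau$ have no children. By Schur's lemma, two extensions of $\tau$ differ at $s$ by a $q$-th root of unity, and distinct extensions are inequivalent. So the small members of $\mathrm{Irr}(K)$ are exactly
$$\widetilde\tau_f(s^th)=e(ft/q)\,\widetilde\tau(s^th),\qquad 0\le f<q .$$

Between the levels of $H$ and $K$, insert one level for each $M=2,4,\dots,2^{\lfloor\log_2q\rfloor}$. Its set is $A_j=\{s^th:0\le t<M,\ h\in H\}$. Its nodes are the pairs $(\tau,I)$, where $\tau$ is small and extends to $K$, and $I=[i/M,(i+1)/M)$ with $0\le i<M$. If $\theta_I$ is the midpoint of $I$, set
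$$U_{(\tau,I)}(s^th)=e(\theta_It)\,\widetilde\tau(s^th).$$

The children of $\tau$ are $(\tau,[0,\frac12))$ and $(\tau,[\frac12,1))$. The children of $(\tau,I)$ are obtained by halving $I$, except at the last inserted level, where they are the $\widetilde\tau_f$ with $f/q\in I$.

**Lemma 3** (Properties of the graph).

1. *$L\le2\log_2N$.*
2. *The children of a node $v$ have total dimension at most $b\,d_v$.*
3. *The entries of the matrix functions $\sqrt{d_v}\,U_v$, over all $v\in V_j$, are orthonormal on $A_j$.*
4. *There are independent random elements $g_1,\dots,g_L$ of $G$ such that $g_jg_{j-1}\cdots g_1$ is uniform on $A_j$ for each $j$.*

*Proof.* (1) A step of index $q$ adds at most $1+\log_2q\le2\log_2q$ levels.

(2) In a narrow step, Frobenius reciprocity places every child of $\tau$ inside $\mathrm{Ind}_H^K\tau$, which has dimension at most $b\,d_\tau$. In a rigid step there is at most one child, of dimension $d_\tau$. In a cyclic step each node has at most two children, of its own dimension. At the last inserted level this holds because $I$ has length less than $2/q$.

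(3) On subgroup levels this is Schur orthogonality. On an interval level, first fix $t$ and average over $h$. Multiplying each $\tau$ by the fixed unitary $\widetilde\tau(s^t)$ preserves Schur orthogonality. It remains to average $e((\theta_I-\theta_{I'})t)$ over $0\le t<M$, which gives $0$ unless $I=I'$.

(4) On a subgroup level take $g_j$ uniform on $A_j$, which is a group containing $A_{j-1}$. On an interval level take $g_j$ uniform on $\{1,s^{M/2}\}$. ∎

### 4.3 Scores and heavy paths

**Definition 2** (Score of a node). For a signal $x$, a node $v\in V_j$ and $a\in G$, let
$$Y_v(a)=\mathbb E_{h\in A_j}\,x(ah)U_v(h)^*,\qquad \mathcal E_j(a)=\mathbb E_{h\in A_j}|x(ah)|^2,\qquad \alpha_v(a)=\frac{\|Y_v(a)\|^2}{\mathcal E_j(a)},$$
with $\alpha_v(a)=0$ if $\mathcal E_j(a)=0$. The *score* of $v$ is $\phi(v)=\mathbb E_{a\in G}\,\alpha_v(a)$.

The operator norm is at most the Frobenius norm. Lemma 3(3) and Bessel's inequality therefore give the Kraft-type inequalities
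$$\sum_{v\in V_j}d_v\,\alpha_v(a)\le1\quad\text{for all }a,\qquad\qquad\sum_{v\in V_j}d_v\,\phi(v)\le1.\tag{4}$$

Fix $\kappa\ge1$. Call a node *heavy* if it is the root or if its score is at least
$$\phi_0=\frac1{16\kappa\,(1+\ln(64\kappa))}.$$
The other nodes are *light*.

**Lemma 4** (Main lemma). *Suppose that $D\ge\min\{\kappa,\Delta\}$ and $x\neq0$. Every $\rho\in\mathrm{Irr}(G)$ with $\|\widehat x(\rho)\|\ge\|x\|_2/\sqrt\kappa$ is small, and some path from the root to $\rho$ consists of heavy nodes.*

*Proof.* Scale $x$ so that $\|x\|_2=1$. Parseval's identity gives $d_\rho\le\kappa$, so $\rho$ is small. Suppose that every path to $\rho$ contains a light node. We show that $\|\widehat x(\rho)\|<1/\sqrt\kappa$.

**Step 1: decomposing $\rho$ into light pieces.** Start with $\mathbb C^{d_\rho}$. For $i=r,\dots,1$, split each $G_i$-irreducible subspace obtained so far into orthogonal $G_{i-1}$-irreducible subspaces. Label each subspace by its isomorphism type. In a cyclic step, a subspace of type $\widetilde\tau_f$ does not split. We repeat it at each inserted level, with the label $(\tau,I)$ for which $f/q\in I$.

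This gives a tree of nested subspaces. The labels along each branch form a path in the search graph from the root to $\rho$, so each branch has a light label. On each branch select the light vertex of highest level. The selected subspaces form an orthogonal decomposition
$$\mathbb C^{d_\rho}=\bigoplus_{W\in\mathcal W}W .$$
Different pieces may come from different levels.

**Step 2: one piece.** Let $W\in\mathcal W$ have level $j$ and label $v$. There is an isometry $J=J_W$ from $\mathbb C^{d_v}$ onto $W$ such that
$$J^*\rho(h)=c(h)\,U_v(h)J^*\qquad(h\in A_j),\tag{5}$$
where $c(h)$ is a scalar of modulus one. On a subgroup level, $c=1$. On an interval level, $c(s^th')=e(\beta t)$, where $\beta=f/q-\theta_I$ satisfies $|\beta|\le1/(2M)$. For $\beta\ne0$ we have
$$|\mathbb E_h\,c(h)|=\frac{|\sin\pi M\beta|}{M|\sin\pi\beta|}\ge\frac2\pi,$$
so $|\mathbb E_h\,c(h)|\ge2/\pi$ in all cases.

Substitute $g=ah$, so that $\rho(a)^*=\rho(h)\rho(g)^*$. By (5),
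$$\mathbb E_a\,Y_v(a)J^*\rho(a)^*=\mathbb E_h\mathbb E_g\,x(g)\,U_v(h)^*J^*\rho(h)\rho(g)^*=\big(\mathbb E_h\,c(h)\big)\,J^*\widehat x(\rho).\tag{6}$$

**Step 3: coupling the levels.** Take $g_1,\dots,g_L$ from Lemma 3(4) and an independent uniform $a_L\in G$. Put $a_{j-1}=a_jg_j$. Each $a_j$ is uniform on $G$. Moreover $a_0=a_jh_j$, where $h_j=g_j\cdots g_1$ is uniform on $A_j$ and independent of $a_L,\dots,a_j$. Hence
$$\mathcal E_j(a_j)=\mathbb E\big[\,|x(a_0)|^2\ \big|\ a_L,\dots,a_j\big]$$
is a nonnegative martingale of mean $1$ as $j$ decreases. By Doob's inequality, $F=\max_j\mathcal E_j(a_j)$ satisfies $\Pr[F>\lambda]\le1/\lambda$ for all $\lambda>0$.

Let $\Omega$ be the event $F\le64\kappa$. Integrating the tail bound gives
$$\mathbb E[F\,1_\Omega]\le1+\ln(64\kappa),\qquad\mathbb E\big[\sqrt F\,1_{\Omega^c}\big]\le\frac2{\sqrt{64\kappa}}=\frac1{4\sqrt\kappa}.\tag{7}$$

**Step 4: summing over the pieces.** Fix a unit vector $u\in\mathbb C^{d_\rho}$ and put $\omega_W=\|J_W^*\rho(a_0)^*u\|$. By Step 1, $\sum_W\omega_W^2=1$ for every outcome.

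Let $W$ have level $j$ and label $v$. Since $\rho(a_j)^*=\rho(h_j)\rho(a_0)^*$, identity (5) shows that $\|J_W^*\rho(a_j)^*u\|=\omega_W$. Apply (6) with $a=a_j$. Then use Cauchy–Schwarz and $\phi(v)<\phi_0$ on $\Omega$, and $\alpha_v\le1$ on $\Omega^c$:
$$\frac2\pi\|J_W^*\widehat x(\rho)u\|\le\mathbb E\Big[\sqrt{\alpha_v(a_j)F}\;\omega_W\Big]\le\sqrt{\phi_0\,\mathbb E[F1_\Omega\,\omega_W^2]}+\mathbb E\big[\sqrt F\,1_{\Omega^c}\,\omega_W\big].$$
Take the Euclidean norm over $W\in\mathcal W$, using Minkowski's inequality for the last term. By (7),
$$\frac2\pi\|\widehat x(\rho)u\|\le\sqrt{\phi_0\,\mathbb E[F1_\Omega]}+\mathbb E\big[\sqrt F\,1_{\Omega^c}\big]\le\frac1{2\sqrt\kappa}.$$
Thus $\|\widehat x(\rho)\|\le\pi/(4\sqrt\kappa)<1/\sqrt\kappa$, a contradiction. ∎

## 5 Locating large coefficients with nearly linearly many samples

Let $0<\gamma\le1/2$, and let $C$ be a sufficiently large absolute constant. Put $\ell_0=\log_2(2\kappa bL/\gamma)$, and let $m$ be the least power of two that is at least $C\kappa\ell_0^3$. Finally, put
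$$B=m(1+\log_2m),\qquad\Lambda=512\ln(2bB).$$

> **Algorithm 1.** LOCATE$(x,\kappa,\gamma)$
>
> 1. Set $S_0=\{\text{root}\}$.
> 2. For $j=1,\dots,L$, let $C_j$ be the set of children of nodes in $S_{j-1}$ and set $S_j=\emptyset$. For each $w=1,2,4,\dots,m$, run $m/w$ independent copies of the following *block*.
>    - Draw $a\in G$ and $h_1,\dots,h_w\in A_j$ uniformly and independently.
>    - For each $v\in C_j$ compute $y_v=\big\|\frac1w\sum_ix(ah_i)U_v(h_i)^*\big\|$.
>    - Add to $S_j$ every $v\in C_j$ for which $\{u\in C_j:y_u\ge y_v\}$ has dimension at most $w$.
> 3. Return $S_L$.

A block of size $w$ adds nodes of total dimension at most $w$. So on every run $S_j$ has dimension at most $B$, and $C_j$ has dimension at most $bB$ by Lemma 3(2).

**Lemma 5** (One block). *Fix $C_j$, a node $v\in C_j$ and the point $a$ of a block of size $w$. If $\alpha_v(a)\ge\Lambda/w$, the block adds $v$ with probability at least $1/2$.*

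*Proof.* Apply Lemma 1 to $Z=x(ah)\bigoplus_{u\in C_j}U_u(h)^*$, for which $\mathbb E\|Z\|^2=\mathcal E_j(a)$. By Markov's inequality, with probability at least $1/2$ every $u\in C_j$ satisfies
$$\big|\,y_u-\|Y_u(a)\|\,\big|\le\eta:=\tfrac14\sqrt{\Lambda\,\mathcal E_j(a)/w}.$$
The hypothesis says that $\|Y_v(a)\|\ge4\eta>0$. So any $u$ with $y_u\ge y_v$ has $\|Y_u(a)\|\ge2\eta$, and hence $\alpha_u(a)\ge\Lambda/(4w)\ge1/w$. By (4), these nodes have total dimension at most $w$. ∎

**Theorem 6** (Location guarantee). *Suppose that the search graph comes from a $(b,D)$-admissible chain with $D\ge\min\{\kappa,\Delta\}$, and that $x\ne0$. With probability at least $1-\gamma$, the output of* LOCATE *contains every $\rho$ with $\|\widehat x(\rho)\|\ge\|x\|_2/\sqrt\kappa$. The procedure takes $O(\kappa\,\ell_0^4\log N)$ nonadaptive samples. Given the tables, it runs in time $\kappa^2bD^2\,\mathrm{poly}(\ell_0)\log N$.*

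*Proof.* Condition on everything before level $j$. This fixes $C_j$ and leaves the blocks of level $j$ independent. Let $v\in C_j$ be heavy. By Lemma 5,
$$\Pr[v\notin S_j]\le\exp\Big(-\frac12\sum_w\frac mw\Pr_a[\alpha_v(a)\ge\Lambda/w]\Big).$$

For $\Lambda/m\le\alpha\le1$, the least power of two $w\ge\Lambda/\alpha$ satisfies $w\le m$ and $w<2\Lambda/\alpha$. Therefore, for all $\alpha\in[0,1]$,
$$\sum_w\frac mw\,1[\alpha\ge\Lambda/w]\ge\frac{m\alpha}{2\Lambda}-\frac12 .$$
Taking $\alpha=\alpha_v(a)$ and averaging over $a$, we get
$$\Pr[v\notin S_j]\le\exp\Big(\frac14-\frac{m\phi_0}{4\Lambda}\Big)\le\frac{\gamma\phi_0}L .$$
The last step holds for large $C$, because $1/\phi_0=O(\kappa\ell_0)$ and $\Lambda=O(\ell_0+\log C)$.

By (4), a level has at most $1/\phi_0$ heavy nodes. So with probability at least $1-\gamma$, every heavy candidate at every level is kept. By induction on $j$, every path of heavy nodes from the root then survives to its end. Lemma 4 gives the first claim.

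There are $LB=O(\kappa\ell_0^4\log N)$ samples, and their positions do not depend on $x$. On one level, forming the sums costs $O(B\cdot bBD)$. There are fewer than $2m$ blocks. Each spends $O(bBD^2)$ on norms and $O(bB\log(bB))$ on sorting. ∎

## 6 Sparse FFT for worst-case signals

Put $\kappa=256k$ and $D=\min\{\kappa,\Delta\}$, and use the chain from Lemma 2. Let
$$T=\lceil\log_2(180\sqrt k/\delta)\rceil,\qquad\gamma=\frac1{50T},\qquad\mu=\frac{\mathrm{Err}_k(x)}{\sqrt k}.$$
Only the analysis uses $\mu$. Below, $C'$ is another sufficiently large absolute constant.

> **Algorithm 2.** SPARSEFFT$(x,k,\delta)$
>
> 1. Let $\Gamma$ be the maximum of $|x|$ over $20k$ independent uniform points. Put $\nu_t=4\Gamma\,2^{-t}$ and $z_0=0$.
> 2. For $t=0,\dots,T-1$, with $r=x-z_t$, do the following.
>    - Set $S=$ LOCATE$(r,\kappa,\gamma)$.
>    - Compute $\lceil C'\ln(1/\gamma)\rceil$ independent empirical means of $r(g)\bigoplus_{\rho\in S}\rho(g)^*$, each from $\lceil C'k\ell_0\rceil$ uniform points.
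>    - Let $\bigoplus_{\rho\in S}E_\rho$ be one of these means that lies within $\nu_t/12$, in operator norm, of more than half of them. Take zero if there is none. Put $E_\rho=0$ for $\rho\notin S$.
>    - Put $\widehat y(\rho)=\widehat z_t(\rho)+E_\rho$. Obtain $\widehat z'$ from $\widehat y$ by replacing all singular values that are at most $\nu_t/4$ with zero.
>    - If $\|\widehat z'\|_0\le2k$ and $\|\widehat z'-\widehat z_t\|_\infty\le2\nu_t$, set $z_{t+1}=z'$. Otherwise set $z_{t+1}=z_t$.
> 3. Return $\widehat z_T$.

**Lemma 6** (Initial scale). *With probability at least $0.98$, we have $\|\widehat x\|_\infty\le\nu_0/2+\mu$ and $\nu_T\le\delta\|x\|_2$.*

*Proof.* With probability at least $1-e^{-5}$, the sample meets a fixed set of $\lceil N/(4k)\rceil$ points at which $|x|$ is largest. Then $|x|>\Gamma$ on less than a $1/(4k)$ fraction of $G$. Write $\sigma=\|\widehat x\|_\infty$, and note that $\|x\|_2\le\sqrt k(\sigma+\mu)$. By Cauchy–Schwarz,
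$$\sigma\le\mathbb E|x|\le\Gamma+\frac{\|x\|_2}{2\sqrt k}\le\Gamma+\frac{\sigma+\mu}2 .$$
This gives the first claim.

By Markov's inequality, $\Gamma^2\le2000k\|x\|_2^2$ with probability at least $0.99$. Then $\nu_0\le180\sqrt k\|x\|_2$, which gives the second. ∎

**Lemma 7** (One round). *Condition on everything before round $t$. If $\nu_t>8\mu$ and $\|\widehat x-\widehat z_t\|_\infty\le\nu_t$, then $\|\widehat x-\widehat z_{t+1}\|_\infty\le\nu_{t+1}$ with probability at least $1-2\gamma$.*

*Proof.* Write $\nu=\nu_t$. Since $\|\widehat z_t\|_0\le2k$, the second inequality in (3) gives
$$\|r\|_2^2\le3k\nu^2+\mathrm{Err}_k(x)^2\le4k\nu^2 .$$
So $\|r\|_2/\sqrt\kappa\le\nu/8$. By Theorem 6, with probability at least $1-\gamma$ we have $\|\widehat r(\rho)\|\le\nu/8$ for all $\rho\notin S$. This is trivial if $r=0$.

The set $S$ has dimension at most $B$, and $\ln(2B)=O(\ell_0)$. By Lemma 1 and Markov's inequality, each empirical mean is within $\nu/24$ of $\bigoplus_{\rho\in S}\widehat r(\rho)$ with probability at least $3/4$. With probability at least $1-\gamma$, more than half of the means are this accurate. Then some mean qualifies for selection. Any mean that qualifies is within $\nu/12$ of an accurate one, so its error is at most $\nu/8$.

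On these two events $\|\widehat x-\widehat y\|_\infty\le\nu/8$, and therefore $\|\widehat x-\widehat z'\|_\infty\le3\nu/8\le\nu_{t+1}$.

It remains to check that $z'$ is accepted. By the first inequality in (3), $\|\widehat z'\|_0$ is at most the number of indices $i$ with $\sigma_i(x)>\nu/8$. Since $\nu/8>\mu$ and $\sum_{i>k}\sigma_i(x)^2=k\mu^2$, this number is at most $2k$. Also $\|\widehat z'-\widehat z_t\|_\infty\le3\nu/8+\nu\le2\nu$. ∎

**Proof of Theorem 2.** Assume the conclusions of Lemma 6. Let $t^*$ be the first $t\le T$ with $\nu_t\le8\mu$, or $T$ if there is none.

If $t^*>0$, then $\|\widehat x\|_\infty\le\nu_0/2+\mu\le\nu_0$. Induction with Lemma 7 gives $\|\widehat x-\widehat z_{t^*}\|_\infty\le\nu_{t^*}$, except with probability $2T\gamma=0.04$. If $t^*=0$, then $\|\widehat x-\widehat z_0\|_\infty\le\nu_0/2+\mu\le5\mu$.

If $\nu_{t^*}>8\mu$, then $t^*=T$, and the final error is at most $\nu_T\le\delta\|x\|_2$. Otherwise the error at time $t^*$ is at most $8\mu$. The acceptance rule lets all later rounds together move the estimate by at most $\sum_{t\ge t^*}2\nu_t\le32\mu$. In both cases (2) holds, and the total failure probability is at most $0.06$.

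All sample positions can be drawn in advance. Since $b=O(k^4)$, we have $\ell_0=O(\ell)$, so each of the $T=O(\log(k/\delta))$ rounds takes $O(k\ell^4\log N)$ samples. One value of $z_t$ costs $O(kD)$ operations. Estimation and thresholding cost $\widetilde O(k^2D+kD^2)$. The calls to LOCATE dominate, at $\widetilde O(k^2bD^2)=\widetilde O(k^2D^6)$. ∎

**Proof of Corollary 1.** Run Theorem 2 with sparsity $k'=\lceil12800k/\epsilon^2\rceil$ and precision $\delta/(3\sqrt k)$. Call the result $y$, and put $\eta=\|\widehat x-\widehat y\|_\infty$.

Output a signal $z$ closest to $y$ among those with $\|\widehat z\|_0\le k$. By the Eckart–Young theorem, this is a knapsack problem of capacity $k$, in which a singular value $\sigma$ of $\widehat y(\rho)$ has weight $d_\rho$ and value $d_\rho\sigma^2$. Dynamic programming solves it in time $O(kk')$.

Let $x'$ be a best approximation of $x$ with $\|\widehat x'\|_0\le k$. Since $\|y-z\|_2\le\|y-x'\|_2$ and $x'-z$ has sparsity at most $2k$,
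$$\|x-z\|_2^2-\|x-x'\|_2^2\le2\,\mathrm{Re}\langle x-y,\,x'-z\rangle\le2\eta\sqrt{2k}\,\big(\|x-z\|_2+\|x-x'\|_2\big).$$
Hence $\|x-z\|_2\le\|x-x'\|_2+2\sqrt{2k}\,\eta$. The Eckart–Young theorem also gives $\mathrm{Err}_{k'}(x)\le\|x-x'\|_2$. By (2), it follows that $2\sqrt{2k}\,\eta\le\epsilon\|x-x'\|_2+\delta\|x\|_2$. ∎

## 7 A lower bound of $\Omega(k)$ samples on every group

**Proof of Theorem 4.** Let $x$ be the indicator of a uniformly random subset of $G$ of size $\lceil2000N/k\rceil$. Its density $\beta$ lies between $2000/k$ and $2001/k$. The coefficient of $x$ at the trivial representation is $\beta$, while (2) allows an error of at most $41\sqrt{\beta/k}<\beta$. So zero is a wrong answer for $x$. For the zero signal it is the only correct answer.

Run an algorithm that takes $q$ samples on both signals, with the same random choices. The two runs agree except with probability $q\beta$. Hence $q\beta\ge0.8$, and $q\ge0.8k/2001$. ∎

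The weight $d_\rho$ in the definition of sparsity is needed even without noise. The affine group of Section 2.1 has an irreducible representation of dimension $p-1$ induced from its translation subgroup. Each matrix entry of this representation is supported on just one of the $p-1$ cosets, and every coset occurs. Distinguishing an unknown entry from the zero signal therefore takes $\Omega(p)$ samples, although its Fourier transform has rank one.

## Appendix A: Proof of Theorem 3

Sections 4.2 to 6 apply to any admissible chain. It suffices to exhibit one and to replace each table lookup by a computation.

**Products of cyclic groups.** Let $G_i$ be the product of the first $i$ factors. Take $D=1$ and $b=2$, and declare every step cyclic. Extend characters trivially to the new coordinate. A node is a tuple of frequencies, followed on interval levels by one interval. Its children and values can be computed in $O(\log N)$ operations, so the time is $\widetilde O(k^2)$.

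**Chains in the other two cases.** Take $D=\kappa$. For a solvable group take $b=\kappa$ and use the given series. Steps of index at most $\kappa$ are narrow, and the others are cyclic by the argument in Lemma 2. For $G\le S_n$, the Schreier–Sims algorithm [Ser03] finds a stabilizer chain with transversals in polynomial time. All its steps are narrow with $b=n$.

In both cases we can sample uniformly from each $G_i$. We can also write any element of $G_i$ as a short product of powers of generators, namely the $s_j$ or the transversal elements. We store a representation by its values on these generators and evaluate it by repeated squaring.

Two irreducible representations are equivalent exactly when the linear equations for an intertwiner have a nonzero solution. We use this test to keep one matrix model for each class that the algorithm meets.

**Children in a narrow step.** We use the standard commutant method; see also [BR90]. Form $\mathrm{Ind}_H^K\tau$, which has dimension at most $bD$, and compute its commutant by solving a linear system. The commutant is closed under adjoints. If it contains a nonscalar matrix, it therefore contains a nonscalar Hermitian one, whose eigenspaces split the representation. Repeat until all pieces are irreducible, and keep the small ones.

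**Children in a cyclic step.** Solve $U\tau(h)=\tau(shs^{-1})U$ on the generators of $H$. If only $U=0$ works, then $\tau$ does not extend. Otherwise Schur's lemma shows that $U^*U$ and $\tau(s^q)^{-1}U^q$ are nonzero scalars. Rescale $U$ so that $U^q=\tau(s^q)$. Then $U$ is unitary, and $\widetilde\tau(s^th)=U^t\tau(h)$ is an extension.

The extension chosen may depend on earlier samples. This is harmless, because Lemma 4 holds for every choice of extensions and the proof of Theorem 6 conditions on everything before the current level.

Each of these operations takes polynomial time, and the algorithm visits polynomially many nodes. ∎

## References

[AGS03] A. Akavia, S. Goldwasser and S. Safra. Proving hard-core predicates using list decoding. FOCS 2003.

[BKM+23] K. Bringmann, M. Kapralov, M. Makarov, V. Nakos, A. Yagudin and A. Zandieh. Traversing the FFT computation tree for dimension-independent sparse Fourier transforms. SODA 2023. arXiv:2107.07347.

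[Bon95] D. Boneh. Learning using group representations. COLT 1995.

[BR90] L. Babai and L. Rónyai. Computing irreducible representations of finite groups. *Math. Comp.* 55, 1990.

[CL26] M. Cheraghchi and J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334, 2026.

[Cla89] M. Clausen. Fast generalized Fourier transforms. *Theoret. Comput. Sci.* 67, 1989.

[DR90] P. Diaconis and D. Rockmore. Efficient computation of the Fourier transform on finite groups. *J. Amer. Math. Soc.* 3, 1990.

[GL89] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. STOC 1989.

[Gro11] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.

[HIKP12] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. STOC 2012.

[IK14] P. Indyk and M. Kapralov. Sample-optimal Fourier sampling in any constant dimension. FOCS 2014.

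[Isa76] I. M. Isaacs. *Character Theory of Finite Groups.* Academic Press, 1976.

[KM93] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22, 1993.

[KVZ19] M. Kapralov, A. Velingker and A. Zandieh. Dimension-independent sparse Fourier transform. SODA 2019. arXiv:1902.10633.

[Mes92] R. Meshulam. An uncertainty inequality for groups of order $pq$. *European J. Combin.* 13, 1992.

[NP11] N. Nikolov and L. Pyber. Product decompositions of quasirandom groups and a Jordan type theorem. *J. Eur. Math. Soc.* 13, 2011.

[NSW19] V. Nakos, Z. Song and Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. FOCS 2019.

[Ser03] Á. Seress. *Permutation Group Algorithms.* Cambridge University Press, 2003.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

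[Uma19] C. Umans. Fast generalized DFTs for all finite groups. FOCS 2019. arXiv:1901.02536.
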